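# On Random Sampling of Diffused Sparse Signals on Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known logarithmic sampling bounds for diffused sparse graph signals concern dense networks. This paper treats random $d$-regular networks with fixed $d\ge4$. For every graph filter of order $t$ and every $k$-sparse input, with $k$ and $t$ up to a small power of $n$, we show that
$$(t\log n)^{O(1)}\,\bigl(k+n/(d-1)^t\bigr)$$
uniformly sampled vertices suffice for exact recovery in polynomial time. No separation, incoherence or condition number is assumed. For polylogarithmic $t$, the bound is optimal up to logarithmic factors among all sampling strategies. The main step of the decoder is a linear program that does not use the filter and stably reconstructs the signal on all but a vanishing fraction of the network. We also prove an uncertainty principle for graph filters, and show that standard $\ell_1$ minimization needs polynomially many samples even for one source.

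**Index Terms.** Graph signal processing, random sampling, compressed sensing, random regular graph, nonbacktracking walk.

## I. Introduction

Sampling theory on graphs asks how many vertices must be observed to determine a structured signal. For signals of bandwidth $k$, $O(k\log k)$ vertices drawn from a suitable distribution suffice on every graph [1]. Rumors, infections and heat call for a different model, in which a few unknown sources are spread by a graph filter [2], [3].

Lai, Chai and Xu [4] analyzed this model by the methods of [5], [6]. They bounded the number of random samples needed by $\ell_1$ minimization in terms of an incoherence parameter and a sparse condition number. For one diffusion step on an Erdős–Rényi network with connection probability $b$, their bound is of order $k^{3/2}\log n/(b-b^2)$. This is logarithmic when each vertex is adjacent to a constant fraction of the network, and it exceeds $n$ when the average degree is bounded. A better dependence on $b$ is known for Bernoulli matrices [7]. At bounded degree, however, a single step always requires $\Omega(n)$ samples.

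Sparse networks therefore force us to consider many diffusion steps. The columns of the diffusion matrix are then sharply peaked, and neighboring columns are strongly correlated, so both parameters in [4] deteriorate.

Related work addresses other settings. Bodmann and May [8] deconvolve heat kernels under separation and time restrictions. Space-time sampling [9] uses several snapshots of spectrally sparse signals, and Emmrich [10] proves algebraic uniqueness results for graph Fourier matrices. Ill-conditioned sparse regression is tractable for certain covariance structures [11], [12]. For arbitrary matrices, small prediction error can be attained when the support is random [13].

These results leave three questions open.

- Can a near-linear number of samples recover arbitrary sources on a network of bounded degree?
- How does this number depend on the network and the diffusion time?
- Can the network structure be used to improve on $\ell_1$ minimization? This question is left for future work in [4].

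We answer them for random regular networks.

- **Recovery without a condition number.** Theorem 1 recovers arbitrary sources, including adjacent ones whose contributions almost cancel. Its reconstruction guarantee also covers noise and a different unknown filter at each source.
- **The trade-off between time and samples.** Theorems 1–3 identify $k+n/(d-1)^t$ as the sample complexity, up to a power of $t\log n$.
- **A separation from $\ell_1$ minimization.** Theorem 4 shows that the program in [4] fails with $n^\gamma$ samples in a regime where polylogarithmically many suffice.

Several ingredients are borrowed. The decoder has the form of the LAD-Lasso [14], and enlarging a dictionary to overcome ill-conditioning is the idea of [12]. Nonbacktracking expansions are standard on regular graphs [15], as are closure arguments in sparse random graphs [18]. We use the local law of Huang and Yau [16] as a black box, and Lemma 4 adapts the local resampling of [17].

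**Notations.** Put $q=d-1$. The indicator of a vertex or set $v$ is $\mathbf 1_v$, and $\mathbf 1$ is the all-one vector. The orthogonal projection onto constant vectors is $J$. We write $\|x\|_{1,\mathcal R}=\sum_{i\in\mathcal R}|x_i|$. Implied constants depend only on $d$, and $n$ is sufficiently large.

## II. Problem Formulation

### A. Network and Diffusion Model

Let $\mathcal G$ be a uniformly random simple $d$-regular graph on $n$ vertices, with adjacency matrix $A$. The diffused signal is
$$x=H\alpha,\qquad H=h(A),\qquad \|\alpha\|_0\le k, \tag{1}$$
where $h$ is a real polynomial of degree $t\ge1$. Both $h$ and $\alpha$ may be chosen after the graph is drawn. We also consider the larger class
$$x=\sum_{v\in S}h_v(A)\mathbf 1_v,\qquad |S|\le k,\quad \deg h_v\le t, \tag{2}$$
which allows the sources to start at different times.

### B. Problem Formulation

The sampling set $\mathcal M=\{\omega_1,\dots,\omega_m\}$ consists of independent uniform vertices. We observe $y=C_{\mathcal M}x+\eta$, where $(C_{\mathcal M}x)_j=x_{\omega_j}$ and $\eta$ is noise. For $\eta=0$, the program studied in [4] is
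$$(P_1)\qquad \min_{\alpha}\|\alpha\|_1\quad\text{s.t.}\quad C_{\mathcal M}H\alpha=y .$$
Sample averages are normalized as
$$\langle x,x'\rangle_{\mathcal M}=\frac nm\sum_jx_{\omega_j}x'_{\omega_j},\qquad \|x\|_{\mathcal M}=\frac nm\sum_j|x_{\omega_j}| .$$

## III. Main Result

The *children* of a directed edge $uv$ are the edges $vw$ with $w\ne u$. Throughout, a *walk* is nonbacktracking: each edge is a child of the preceding one.

**Definition 1 (Wavefronts).** Let $N_{e,r}(i)$ count the walks with $r+1$ edges that start with the directed edge $e$ and end at $i$. The *wavefronts* and *stars* of level $r\ge0$ are
$$\phi_{e,r}=q^{-r/2}\Bigl(N_{e,r}-\frac{q^r}{n}\mathbf 1\Bigr),\qquad \chi_{v,r}=\frac12\sum_{w\sim v}\phi_{vw,r}.$$
They have mean zero, and
$$\phi_{e,r+1}=q^{-1/2}\sum_{f\text{ child of }e}\phi_{f,r}. \tag{3}$$

**Definition 2 (Closure).** An *ear* of a vertex set $U$ is a walk with at least two edges, both ends in $U$, and all interior vertices outside $U$. The set is *$L$-closed* if it has no ear with at most $L$ edges. The smallest $L$-closed superset of $U$ is $\mathrm{cl}_L(U)$. It is computed by repeatedly adding short ears, found by breadth-first search on directed edges.

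For constants $C_1\ge3$ and $c_L>0$ fixed in Section V, set
$$\Lambda=(t\log n)^{C_1},\quad L=\lfloor c_L\log n\rfloor,\quad \lambda=\Lambda^4\sqrt{n/m},\quad r_0=\lfloor\log_q(n/m)\rfloor+1 .$$
Call a wavefront *tame* if $\langle\phi,\phi\rangle_{\mathcal M}\le\Lambda^3$. The columns, or *atoms*, of the dictionary $\Psi$ are

- the tame wavefronts of levels $r_0,\dots,t-1$, and
- the stars of levels $r_0,\dots,t-2$ whose $d$ wavefronts are tame.

The decoder has three steps.

1. Compute any solution $(\hat z,\hat\mu)$ of the linear program
$$(P_2)\qquad \min_{z,\mu}\ \lambda\|z\|_1+\frac nm\bigl\|y-C_{\mathcal M}(\Psi z+\mu\mathbf 1)\bigr\|_1,$$
and put $\hat x=\Psi\hat z+\hat\mu\mathbf 1$.
2. Let $W$ be the set of vertices within distance one of the tail or center of an atom used by $\hat z$. Put $W'=\mathrm{cl}_{3L}(W)$.
3. Solve $C_{\mathcal M}H\hat\alpha=y$ with $\hat\alpha$ supported on $W'$.

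The program has $O(nt)$ variables. Only step 3 uses the filter.

**Theorem 1.** Fix $d\ge4$. There is $\gamma>0$ such that $\mathcal G$ has the following property with probability $1-o(1)$. Let $1\le k,t\le n^\gamma$ and
$$\Lambda^{20}\bigl(k+n/q^t\bigr)\le m\le n. \tag{4}$$
For every set $S$ of at most $k$ vertices, there is a set $\mathcal R$ with
$$|\mathcal R|\le\Lambda^{13}kn/m\le\Lambda^{-7}n$$
such that both statements below hold with probability at least $1-n^{-\gamma}$ over $\mathcal M$.

(a) For every signal (2) and every noise vector $\eta$,
$$\frac1n\sum_{i\notin\mathcal R}|\hat x_i-x_i|=O\Bigl(\frac{\|\eta\|_1}{m}\Bigr).$$

(b) For every $h$ of degree $t$ and every $\alpha$ supported on $S$, noiseless samples of (1) give $\hat\alpha=\alpha$.

**Theorem 2 (Uncertainty Principle).** Fix $d\ge4$. There is $\gamma>0$ such that, with probability $1-o(1)$, all $h$ of degree $1\le t\le n^\gamma$ and all $\alpha$ with $\|\alpha\|_0\le n^\gamma$ satisfy
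$$\|h(A)\alpha\|_0\ge\Lambda^{-10}\min\{q^{t-1}\|\alpha\|_0,\ n\}. \tag{5}$$
On this event, let $k\le n^\gamma$ and $m\ge\Lambda^{11}(k+n/q^t)$. Then, with probability at least $1-1/n$, we have $C_{\mathcal M}h(A)\alpha\ne0$ for all $h$ of degree $t$ and all nonzero $k$-sparse $\alpha$.

The proofs are given in Sections V and VI.

**Remark 1.** Part (a) needs an exceptional set, because a wavefront with $q^r\ll n/m$ usually meets no sample. Part (a) also applies to the heat kernel $e^{-\tau(I-A/d)}$: truncate its series at order $O(\tau+\log n)$ and treat the remainder as noise.

**Remark 2.** The exponents $C_1$ and $\gamma$ are not optimized, and the results are asymptotic. Stability is claimed for the signal $x$ only, since recovering $\alpha$ from noisy data can be ill-conditioned even when every vertex is observed.

## IV. Binary Diffusion Model

Iterating the binary model of [4] gives $H=(I+\delta A)^t$ with $0<\delta\le1$. By Theorem 1, $k\,\mathrm{polylog}\,n$ samples suffice whenever $\log_q(n/k)\le t\le\mathrm{polylog}\,n$. We first show that (4) has the right order, and then that $(P_1)$ does not attain it.

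### A. Necessary Number of Samples

**Theorem 3.** Consider any $d$-regular graph with $d\ge4$ and any filter of order $t$. A sampling set that determines all inputs on a given support of size $k$ has $m\ge k$. If $m\le n/(4q^t)$, then for every sampling rule, even a randomized adaptive one, some input $\mathbf 1_v$ produces only zero samples with probability at least $1/2$.

*Proof:* The first claim is a dimension count. For the second, run the rule on the zero input. A ball of radius $t$ has at most $2q^t$ vertices, so at least $n/2$ vertices are farther than $t$ from every sample. By averaging, some $v$ has this property with probability at least $1/2$. On that event, the run on $\mathbf 1_v$ is identical. ∎

### B. Failure of $\ell_1$ Minimization

**Theorem 4.** Fix $d\ge4$. There is $\gamma>0$ such that the following holds with probability $1-o(1)$. For $H=(I+\delta A)^t$ with $0<\delta\le1$, all $t,m\le n^\gamma$ and every vertex $v$, the input $\mathbf 1_v$ fails to minimize $(P_1)$ with probability at least $1-n^{-1/2}$ over $\mathcal M$.

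*Proof:* We use the notation and estimates of Lemma 1 below. Expand $h(2\sqrt q\,s)=\sum_{r\le t}a_rU_r(s)$ in Chebyshev polynomials of the second kind. All $a_r$ are nonnegative.

On $[-1,1]$ we have $|U_r|\le r+1$. There, the odd part of $h(2\sqrt q\,s)$ is bounded by $O(t)$ times its nonnegative even part, since $\binom t{j+1}\le t\binom tj$. Integrating against the semicircle law gives $a_r=O(t^2)a_0$.

With the stated probability, $v$ and the samples are at mutual distances greater than $L_0$. Consider $\bar H=H(I-J)=\sum_ra_rP_r$ on these vertices. Its diagonal entries lie between $a_0/2$ and $O(t^3)a_0$, and its other entries are $O(t^3n^{-\gamma_0})a_0$. This follows from walk counting for $r\le L_0$ and from (G2) for $r>L_0$.

Hence, for small $\gamma$, the vector $p=\bar H_{\mathcal{MM}}^{-1}\mathbf 1$ has positive entries with ratios $O(t^3)$. The vector $g=\bar H_{\mathcal{MM}}^{-1}\bar H_{\mathcal Mv}$ has entries $O(t^3n^{-\gamma_0})$. Put
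$$z=g+\beta p,\qquad \beta=\frac{1-\mathbf 1^Tg}{\mathbf 1^Tp+n/h(d)}>0 .$$
Then $\beta=\frac{h(d)}n(1-\mathbf 1^Tz)$, so $H_{\mathcal{MM}}z=H_{\mathcal Mv}$ and $\mathbf 1^Tz<1$.

If $z\ge0$, then $\|z\|_1<1$. Otherwise $\beta p_i\le\|g\|_\infty$ for some $i$, and $\|z\|_1=O(mt^6n^{-\gamma_0})<1$. In both cases a feasible vector has smaller norm than $\mathbf 1_v$. ∎

## V. Proof of Theorem 1

We enlarge $S$ to a closed set and expand $x$ in the wavefronts leaving it. These are almost orthonormal, however the sources cancel. Wavefronts of low level act as sparse outliers, while those of high level are determined by the samples. A contraction argument then shows that $(P_2)$ gains nothing from atoms away from the closed set.

### A. Counting Walks

We use the following results of Huang and Yau [16], namely their extremal eigenvalue bound and their entrywise local law.

> For each sufficiently small $\vartheta>0$ there is $\gamma'>0$ such that the following holds with probability $1-o(1)$. All nontrivial eigenvalues of $A/\sqrt q$ have modulus at most $2+n^{-\gamma'}$. For all vertices $u,v$ and all $z$ with $|z|\le3$ and $\operatorname{Im}z\ge n^{-\gamma'}$,
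> $$\bigl|(A/\sqrt q-z)^{-1}_{uv}-(A^{uv}/\sqrt q-z)^{-1}_{uv}\bigr|\le n^{-\gamma'}.$$
> Here $A^{uv}$ is the adjacency operator of the radius-$\lfloor\vartheta\log n\rfloor$ neighborhood of $\{u,v\}$, completed to an infinite $d$-regular graph by attaching trees.

Let $B(f,e)=1$ if $f$ is a child of $e$, and $B(f,e)=0$ otherwise. Define
$$X_r=q^{-r/2}B^r(I-J),\qquad P_r=U_r\bigl(A/(2\sqrt q)\bigr)(I-J),\qquad L_0=\lfloor\tfrac1{10}\log_qn\rfloor .$$

**Lemma 1.** There are $C_0$ and $\gamma_0\in(0,1/100)$ such that, with probability $1-o(1)$:

- **(G1)** $\|X_r\|\le C_0(r+1)$ for $r\le n^{\gamma_0}$.
- **(G2)** For $r\le n^{\gamma_0}$, all entries of $X_r$ and $P_r$ have modulus at most $C_0q^{-r/3}+n^{-\gamma_0}$.
- **(G3)** Every set of $j\le\sqrt n$ vertices spans at most $(1+C_0/\log n)j$ edges.
- **(G4)** At most $\sqrt n$ vertices have a cycle in their ball of radius $L_0$.

*Proof:* The configuration model is simple with probability bounded below, so it suffices to prove (G3) and (G4) there. The expected number of $j$-sets spanning at least $j+i$ edges is at most $C^j(Cj/n)^i$. For $i=\lfloor C_0j/\log n\rfloor+1$ and large $C_0$, this is at most $2^{-j}n^{-1/6}$, which gives (G3). The expected number of vertices in (G4) is $O(q^{2L_0})=O(n^{1/5})$, so Markov's inequality applies.

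Put $T=n^{\gamma'/10}$. The eigenvalue bound gives $\|P_r\|=O(r+1)$ for $r\le T$.

On any $d$-regular graph, $q^{r/2}U_r(A/(2\sqrt q))$ counts walks of lengths $r,r-2,\dots$. For small $\vartheta$, (G3) shows that each component of $A^{uv}$ has at most one cycle. Such a graph has at most two walks of a given length between two vertices. So the entries of $U_r(A^{uv}/(2\sqrt q))$ are at most $2(r+1)q^{-r/2}$.

Now apply Cauchy's formula on $|\zeta|=1-1/T$ to
$$\sum_rU_r(s/2)\zeta^r=-\zeta^{-1}\bigl(s-\zeta-\zeta^{-1}\bigr)^{-1},$$
once for $A/\sqrt q$ on $\mathbf 1^\perp$ and once for $A^{uv}/\sqrt q$. Both generating functions are $O(T^2)$ on this circle. Removing the trivial eigenvalue changes an entry by $O(1/n)$. The local law, or its complex conjugate, applies outside arcs of total length $O(Tn^{-\gamma'})$. Hence the coefficients with $r\le T$ differ by $O(T^3n^{-\gamma'})$. This proves (G2) for $P_r$.

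With $P_{-1}=0$, the walk recursions read
$$\phi_{uv,r}=P_r\mathbf 1_v-q^{-1/2}P_{r-1}\mathbf 1_u,\qquad X_{r+1}(uv,e)=q^{-1/2}\bigl(\phi_{e,r}(u)-X_r(vu,e)\bigr).$$
They transfer both bounds to $X_r$. ∎

We assume (G1)–(G4) from now on. Choose $c_L\le1/(100dC_0)$ so that $L\le L_0$.

### B. Closed Sets

**Lemma 2.** Let $|S|\le n^{1/3}$ and $U=\mathrm{cl}_L(S)$. Call $v\in S$ *exposed* if it has a neighbor outside $U$.

(a) $|U|\le|\mathrm{cl}_{3L}(S)|\le7L|S|$.

(b) At least $|S|/3$ vertices are exposed.

(c) Every $3L$-closed set $W'$ that contains the exposed vertices contains $S$.

*Proof:* (a) Each ear adds more edges than vertices. After $j$ ears of length at most $3L$, (G3) gives $j-|S|\le C_0(|S|+3Lj)/\log n$. Hence $j\le2|S|$.

(b) Vertices of $U\setminus S$ have degree at least two in $U$. If $k'$ sources are not exposed, counting degrees gives
$$2k'-|S|\le C_0|U|/\log n\le|S|/3 .$$

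(c) Suppose not, and work in the graph induced on $U$. All vertices of $U\setminus W'$ have degree at least two, and the sources among them have degree $d$. Call those of degree at least three *branch vertices*.

From each branch vertex, follow the chains of degree-two vertices until they reach a branch vertex or $W'$. Each chain is a single edge or lies in one added ear, so it has at most $L$ edges. Let $\mathcal B_1$ be the branch vertices with a chain to $W'$, and let $\mathcal B_0$ be the others.

Since $W'$ is $3L$-closed, a vertex of $\mathcal B_1$ has exactly one chain to $W'$, and all its other chains lead to $\mathcal B_0$. Thus $\mathcal B_0\neq\emptyset$. The chains meeting $\mathcal B_0$ form a graph of minimum degree two on at most $(dL+1)|\mathcal B_0|$ vertices. Its edges outnumber its vertices by at least $|\mathcal B_0|/2$, contradicting (G3). ∎

The *cells* of an $L$-closed set $U$ are of two kinds:

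- pairs $c=(e,r)$, where $e$ leaves $U$ and $0\le r\le t-1$, with level $r_c=r$;
- vertices $c\in U$, with $r_c=0$, $N_c=\mathbf 1_c$ and $\phi_c=\mathbf 1_c-\mathbf 1/n$.

Let $\Phi$ be the matrix with columns $\phi_c$. If $|S|\le k$, then $\mathrm{cl}_L(S)$ has at most $\Lambda k$ cells.

Splitting walks at their first exit from $U$ gives two facts.

- **(E1)** If $e$ has an endpoint in $U$ and $r\le t-1$, then $\phi_{e,r}$ is a nonnegative combination of the $\phi_c$.
- **(E2)** If $S\subseteq U$, every signal (2) is a combination of the $N_c$. For $h(A)\alpha$, the coefficient of $N_{vw,t-1}$ is $h_t\alpha_v$, where $h_t$ is the leading coefficient of $h$.

### C. Local Isometry

Let $D=\lfloor c_D\log n\rfloor\le L/4$, where $c_D>0$ is fixed in Subsection F. A set is *small* if it has $(k\Lambda)^{O(1)}$ vertices.

The symbol $\varepsilon$ denotes any quantity of modulus at most $(k\Lambda)^{O(1)}n^{-\gamma_2}$, with $\gamma_2>0$ fixed before $\gamma$. We choose $\gamma$ last, so that $\varepsilon$ is smaller than each negative power of $k\Lambda$ that occurs below.

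**Lemma 3.** Wavefronts of level at most $n^{\gamma_0}/3$ have Euclidean norm $O(1)$. Any two wavefronts of level at most $t$ have inner product at least $-\varepsilon$. If $U$ is small and $L$-closed, and $r\le t$, then:

(a) $\|\Phi^T\Phi-I\|\le\varepsilon$.

(b) If $e$ leaves $U$ and $f$ is its descendant in generation $j\le D$, then
$$\langle\phi_{f,r},\phi_c\rangle=q^{-j/2}\,\mathbb 1[c=(e,r+j)]+\varepsilon .$$

(c) If both endpoints of $f$ are at distance at least $D$ from $U$, then $\langle\phi_{f,r},\phi_c\rangle=\varepsilon$.

*Proof:* Classify pairs of walks with a common endpoint by the length $j$ of their common final segment. Either one walk is a final segment of the other, or their remaining parts join into a walk from $e$ to the reversal $\bar f$. For $r\ge r'$, this gives
$$\langle\phi_{e,r},\phi_{f,r'}\rangle=X_{r-r'}(f,e)+\sqrt q\,X_{r+r'+1}(\bar f,e)+\frac{q-1}{\sqrt q}\sum_{j=1}^{r'}X_{r+r'+1-2j}(\bar f,e). \tag{6}$$
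The centering terms agree because
$$q^r+q^{r+r'+1}+(q-1)\sum_{j=1}^{r'}q^{r+r'-j}=dq^{r+r'} .$$

The norm bound follows from (G2). A term $X_i$ with $i\ge D-2$ is $\varepsilon$, again by (G2). For smaller $i$, it equals $q^{-i/2}B^i+\varepsilon$. This gives the lower bound.

In (a) and (b), any short walk counted in (6), other than the descent from $e$ to $f$, would create an ear with at most $L$ edges. In (c) there is no short walk. Vertex cells are handled in the same way, using $\phi_{f,r}(v)=\sum_{u\sim v}X_r(uv,f)$. ∎

### D. Flatness

Orthogonality does not prevent a combination of wavefronts from concentrating on a few vertices. The next lemma rules this out for all small closed sets at once. For a vector $\beta$ indexed by cells, put
$$\theta(\beta)=\max\Bigl\{\|\beta\|_2/\sqrt n,\ \max_c|\beta_c|q^{-r_c/2}\Bigr\}.$$

**Lemma 4.** There are $C_1$ and $\gamma_1>0$ such that the following holds with probability $1-o(1)$. For all $t\le n^{\gamma_1}$, all $L$-closed $U$ with $|U|\le n^{\gamma_1}$, and all $\beta$, there is $g$ with
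$$\|g\|_\infty\le\Lambda\theta(\beta),\qquad \|\Phi\beta-g\|_2\le n^{-\gamma_1}\|\beta\|_2 .$$

*Proof:* Choose an integer $\ell\asymp\log n$ with $4\ell\le L$ and $Q:=q^\ell\le n^{\gamma_0/10}$. Call edges $e_1,\dots,e_s$ *separated* if the walks with at most $\ell+1$ edges that start with them have distinct endpoints, none of which is a tail of an $e_j$. The edges leaving a closed set are separated. We prove the following by induction on $i$.

> $(F_i)$: For all separated families, all $s,r\le Q^{1/100}$ and all unit $\beta\in\mathbb R^s$, the vector $\sum_j\beta_j\phi_{e_j,r}$ is within Euclidean distance $O(Q^{-1/5})$ of a vector whose entries are
> $$O\bigl((r+1)\log^in\bigr)\bigl(n^{-1/2}+\|\beta\|_\infty q^{-\min(r,i\ell)/2}\bigr).$$

For $i=0$ we claim only the case $s=1$, which follows from Lemma 3. Each induction step uses only that case. Levels $r<\ell$ are immediate, because the walks have distinct endpoints.

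After a bounded number of steps, $q^{i\ell}\ge n$. Summing over the levels and the vertex cells then proves the lemma. It remains to pass from $(F_i)$ to $(F_{i+1})$ for $r\ge\ell$.

*Step 1: resampling.* Use the configuration model, a uniform matching $\sigma$ of $dn$ half-edges. Identify a directed edge with its initial half-edge. Fix $e_1,\dots,e_s$, the level $r$, and $\beta$ in a $1/n$-net of the sphere. There are at most $n^{4s}$ choices.

Reveal the partners of the descendants in generations $0,\dots,\ell-1$. We may assume that the $p=sQ$ descendants $f_1,\dots,f_p$ in generation $\ell$ are distinct and unrevealed. Write $\tilde\beta_j$ for the coefficient of the ancestor of $f_j$, and put $\rho=r-\ell$. By (3), the vector under study is
$$Q^{-1/2}\sum_{j\le p}\tilde\beta_j\phi_{f_j,\rho}. \tag{7}$$

Let $\mathcal E$ be the set of completions of the matching that are simple, satisfy (G1)–(G4) and $(F_i)$, and violate $(F_{i+1})$ for these choices.

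Draw independent uniform unrevealed half-edges $a_j,a_j'$. Form the products of transpositions $\pi_1=\prod_j(f_j\,a'_j)$ and $\pi_2=\prod_j(f_j\,a_j)$. The two conjugates of a uniform completion by $\pi_1$ and $\pi_2$ are uniform, and conditionally independent and identically distributed. By Jensen's inequality, both lie in $\mathcal E$ with probability at least $\mathbb P(\mathcal E)^2$. The first conjugate is independent of $\pi=\pi_1^{-1}\pi_2$, so
$$\mathbb P(\mathcal E)\le\max_{\sigma\in\mathcal E}\ \mathbb P\bigl(\sigma':=\pi^{-1}\sigma\pi\in\mathcal E\bigr). \tag{8}$$

Fix $\sigma\in\mathcal E$ and the $a_j'$. Primes on $X$ and $\phi$ will refer to $\sigma'$. Since $p^2=o(n)$, taking the $a_j$ uniform over all half-edges costs at most a factor of two in the probability estimates below.

*Step 2: comparison with an independent sum.* Call $a_j$ *crowded* if its $L_0$-ball in $\sigma$ has a cycle, or if it lies within distance $2L_0$ of an $f_l$, an $a_l'$ or an earlier $a_l$. Given the past, this has probability $O(n^{-1/2})$. Hence, except with probability $n^{-9s}$, fewer than $20s$ are crowded.

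Call $j$ *typical* if $a_j$ is not crowded, no other $a_l$ lies within distance $L_0$ of it, and no $a_l$ equals $f_j$. Each crowded half-edge spoils at most three indices, so at most $60s$ indices are atypical.

For typical $j$ we have $\sigma'(f_j)=\sigma(a_j)$. Therefore
$$X'_{\rho+1}\mathbf 1_{f_j}-X_{\rho+1}\mathbf 1_{a_j}=\sum_{u=1}^{\rho}X'_{\rho-u}(X_1'-X_1)X_u\mathbf 1_{a_j}.$$
The operator $X_1'-X_1$ reads only $6p$ coordinates, namely the $f_l,a_l,a'_l$ and their partners. None of them is reached from $a_j$ in $1\le u\le L_0-2$ steps. Together with (G2), this bounds those coordinates of $X_u\mathbf 1_{a_j}$ by $O(n^{-\gamma_0})$ for every $u$ in the sum.

Summing $X_{\rho+1}\mathbf 1_a$ over the half-edges at each vertex gives $\sqrt q\,\phi_{a,\rho}$. So if $\sigma'\in\mathcal E$, (G1) yields
$$\|\phi'_{f_j,\rho}-\phi_{a_j,\rho}\|_2=O(r^2\sqrt p\,n^{-\gamma_0}).$$
The vector (7) for $\sigma'$ therefore differs from
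$$Y(a)=Q^{-1/2}\sum_j\tilde\beta_j\phi_{a_j,\rho}$$
by $O(r^2s^{3/2}Qn^{-\gamma_0}+sQ^{-1/2})=O(Q^{-1/5})$.

*Step 3: the independent sum is usually flat.* Clip $\phi_{a,\rho}$ at the bound in $(F_i)$, and write $\phi_{a,\rho}=g_a+g_a^*$, where $g_a$ is the clipped vector. By $(F_i)$ and (G4), $\mathbb E\|g_a^*\|_2^2=O(Q^{-2/5})$. By (G1), $\mathbb E\,g_a(v)^2=O(r^2/n)$ for every vertex $v$.

Since $\mathbb E\phi_{a,\rho}=0$, we may center both parts. The contribution of the $g_a^*$ to $Y$ then has root mean square norm $O(Q^{-1/5})$. Bernstein's inequality and a union bound over vertices show that the contribution of the $g_a$ obeys the entry bound in $(F_{i+1})$ with probability $1-o(1)$.

Thus there is a set $\mathcal T$ of tuples with distinct entries, of probability at least $1/2$, on which $Y$ satisfies the conclusion of $(F_{i+1})$.

*Step 4: amplification.* By the bounded differences inequality [20], except with probability $n^{-10s}$, the tuple $a$ differs from some $a^\circ\in\mathcal T$ in $h=O(\sqrt{ps\log n})$ places. By Step 2, no value occurs in $a$ more than $21s$ times. Hence (G1) gives
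$$\|Y(a)-Y(a^\circ)\|_2=O\bigl(Q^{-1/2}r\sqrt{sh}\bigr)=O\bigl(rsQ^{-1/4}\log^{1/4}n\bigr)=O(Q^{-1/5}).$$

With large enough constants in $(F_{i+1})$, the right side of (8) is therefore $O(n^{-9s})$. A union bound proves $(F_{i+1})$ on the nets, and (G1) extends it to all unit vectors. ∎

We assume the conclusion of Lemma 4 from now on, and record two consequences. First, if $\theta(\beta)\le1$, then every $\xi\in\mathbb R^n$ satisfies
$$\langle\xi,\Phi\beta\rangle\le2\Lambda\|\xi\|_1+n^{-\gamma_1}\|\beta\|_2\,\|(I-J)\xi\|_2 . \tag{9}$$

Second, every wavefront of level $r\le t-1$ satisfies
$$\|\phi_{e,r}-g\|_2=O(n^{-\gamma_1})\quad\text{for some $g$ with}\quad\|g\|_\infty=O\bigl(\Lambda(n^{-1/2}+q^{-r/2})\bigr). \tag{10}$$
Indeed, the closure of the endpoints of $e$ has at most $14L$ vertices, so it has at most one cycle by (G3). The coefficients in (E1) are then at most $2q^{(r_c-r)/2}$, and Lemma 4 applies.

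### E. No Concentration on Small Sets

For $0<Z\le\sqrt n$, define
$$\|b\|_{(Z)}=\min_{b=b'+b''}\Bigl\{\sum_cq^{r_c/2}|b_c'|+Z\|b''\|_2\Bigr\}.$$
By duality, this is the maximum of $\langle b,\beta\rangle$ over all $\beta$ with $|\beta_c|\le q^{r_c/2}$ and $\|\beta\|_2\le Z$.

**Lemma 5.** Let $U$ be small and $L$-closed, and let $\xi=\Phi b+\mu\mathbf 1+g$ with $g\perp\mathbf 1$. Then
$$\|b\|_{(Z)}\le2\Lambda\|\xi\|_1+3Z\|g\|_2+\varepsilon Z\|b\|_2 . \tag{11}$$
Further, let $\nu$ be a nonnegative integer vector with support $\mathcal R$ and $\|\nu\|_1\le Z^2\Lambda^{-4}$. Put $o_c=(\langle\phi_c,\nu\rangle-\Lambda^{-2}q^{r_c/2})_+$. Then
$$\|\xi\|_{1,\mathcal R}\le\frac5\Lambda\|\xi\|_1+\sum_c|b_c|o_c+Z\|g\|_2+\varepsilon Z\|b\|_2 . \tag{12}$$

*Proof:* For (11), apply (9) and Lemma 3(a) to the maximizing $\beta$.

For (12), take a minimizing decomposition, which may be chosen with $|b'_c|\le|b_c|$. Since $|\phi_c|\le\phi_c+2q^{r_c/2}/n$ entrywise,
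$$\|\phi_c\|_{1,\mathcal R}\le\langle|\phi_c|,\nu\rangle\le o_c+2\Lambda^{-2}q^{r_c/2}.$$
Use this for $\Phi b'$, use Cauchy–Schwarz for $\Phi b''+g$, and note that $n|\mu|\le\|\xi\|_1$. We obtain
$$\|\xi\|_{1,\mathcal R}\le\sum_c|b_c|o_c+2\Lambda^{-2}\|b\|_{(Z)}+\Lambda^{-2}Z\|g\|_2+\Lambda^{-4}\|\xi\|_1 .$$
Now substitute (11). ∎

### F. Random Sampling

Fix $S$ and put $U=\mathrm{cl}_L(S)$. Choose $c_D$ so that $q^D\le n^{\gamma_1/2}$.

**Lemma 6.** (a) With probability at least $1-n^{-\gamma_1}$, all wavefronts of levels $r_0-1,\dots,t-1$ whose edge has an endpoint within distance $D$ of $U$ are tame.

(b) Let $F$ act on $\mathbb R^n$ coordinatewise by fixed, positively homogeneous, 1-Lipschitz functions. With probability at least $1-n^{-3}$, every linear combination $\xi$ of tame wavefronts and $\mathbf 1/\sqrt n$, with coefficient vector $z$, satisfies
$$\bigl|\langle\mathbf 1,F(\xi)\rangle_{\mathcal M}-\langle\mathbf 1,F(\xi)\rangle\bigr|\le2\lambda\|z\|_1/\Lambda .$$

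*Proof:* Put $\lambda_0=\sqrt{n/m}$.

(a) In (10) we have $\|g\|_\infty=O(\Lambda/\lambda_0)$ and $\|g\|_2=O(1)$. Bernstein's inequality gives $\langle g,g\rangle_{\mathcal M}=O(\Lambda^2\log n)$ except with probability $n^{-3}$. By Markov's inequality, the remainder has sampled energy at most one except with probability $O(n^{-2\gamma_1})$. There are $O(\Lambda kq^D)$ wavefronts to consider.

(b) Clip each wavefront at $1/\lambda_0$ to obtain $\tilde\phi$. Since $|\phi-\tilde\phi|\le\lambda_0\phi^2$, clipping changes the full sum by $O(\lambda_0)\|z\|_1$. For tame wavefronts, it changes the sampled sum by at most $\Lambda^3\lambda_0\|z\|_1$.

Now take the supremum over combinations of all clipped wavefronts and $\mathbf 1/\sqrt n$ with $\|z\|_1\le1$. By symmetrization and the contraction principle [19, Theorem 4.12], the $L^{\log n}$ norm of the deviation is at most four times that of
$$\max_{\tilde\phi}\frac nm\Bigl|\sum_j\epsilon_j\tilde\phi(\omega_j)\Bigr|,$$
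where the $\epsilon_j$ are independent signs. Each normalized sum has variance $O(\lambda_0^2)$ and terms bounded by $\lambda_0$. Bernstein's inequality bounds this norm by $O(\lambda_0\log n)$, and Markov's inequality finishes the proof. ∎

Let $r_1$ be the least integer with $q^{r_1/2}\ge\Lambda^2\lambda$. By (4), $r_0\le r_1\le t-1$. Call a cell of $U$ *near* if $r_c<r_1$, and *far* otherwise. Define
$$\nu=\sum_{c\text{ near}}N_c,\qquad \mathcal R=\operatorname{supp}\nu,\qquad \mathcal O_c=\operatorname{supp}(\nu-N_c).$$
Then $|\mathcal R|\le\|\nu\|_1\le\Lambda^{13}kn/m$, as Theorem 1 requires.

We assume the conclusion of Lemma 6(a). We also assume that of Lemma 6(b) for the following choices of $F(\xi)$, where $c$ ranges over the near cells:
$$\xi,\qquad|\xi|,\qquad(\mathbf 1-2\mathbf 1_{\mathcal R})|\xi|,\qquad\mathbf 1_{\mathcal O_c}|\xi| .$$
All these events hold together with probability at least $1-n^{-\gamma}$. The rest of the argument is deterministic.

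### G. Contraction toward the Sources

An atom is *inner* if it is a wavefront whose edge meets $U$, or a star centered within distance one of $U$. By (E1) and (3), inner atoms lie in the range of $\Phi$.

The vertices within distance $D$ of $U$ form trees hanging from $U$. For an outward edge $vw$ of such a tree, with $v\notin U$, define the *detail*
$$\psi_{vw,r}=\phi_{vw,r}-\frac1q\sum_{w'\text{ below }v}\phi_{vw',r}.$$
Suppose $vw$ is in generation $j$ below the edge $e$ leaving $U$. The constant terms cancel, so the detail is supported in $\operatorname{supp}N_{e,r+j}$. We call it *near* if $r+j<r_1$.

**Lemma 7.** If $z$ is supported on atoms that are not inner, then
$$\Psi z=\Psi z^\circ+\zeta_{\rm near}+\zeta_{\rm low}+\zeta_{\rm far},\qquad\|z^\circ\|_1\le0.99\|z\|_1,$$
where $z^\circ$ is supported on inner atoms. The three remainders are combinations, with absolute coefficient sums $O(\|z\|_1)$, of the following vectors:

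- near details, for $\zeta_{\rm near}$;
- wavefronts of level $r_0-1$, for $\zeta_{\rm low}$;
- wavefronts $\phi$ with $|\langle\phi,\nu\rangle|\le\varepsilon\lambda$, for $\zeta_{\rm far}$.

All wavefronts involved are tame, and $\|\Phi^T\zeta_{\rm far}\|_\infty\le\varepsilon\|z\|_1$.

*Proof:* Let $w$ have depth between $2$ and $D$, with parent $v$ and grandparent $u$. Assign to $w$ the atoms $\phi_{vw,r}$, $\phi_{wv,r}$ and $\chi_{w,r}$. Write $\equiv$ for equality up to a bounded combination of details at $v$. Then (3) gives
$$\begin{aligned}
\phi_{vw,r}&\equiv q^{-1/2}\phi_{uv,r+1},\\
\phi_{wv,r}&\equiv q^{-3/2}\bigl(\phi_{vu,r-1}+2(q-1)\chi_{v,r-1}\bigr),\\
\chi_{w,r}&\equiv\tfrac12\bigl(\phi_{wv,r}+\phi_{uv,r+2}\bigr).
\end{aligned}$$
Substitute the second relation into the third. The coefficient sums become $q^{-1/2}$, $\kappa$ and $(1+\kappa)/2$, where $\kappa=(2q-1)q^{-3/2}$. All three are below $0.99$ because $q\ge3$.

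Apply these relations repeatedly until depth one, where the atoms are inner. Two kinds of term can fall outside the dictionary.

- A term of level $r_0-1$ goes into $\zeta_{\rm low}$.
- An outward wavefront of level $t$ is split by (3) and goes into $\zeta_{\rm far}$.

Near details go into $\zeta_{\rm near}$. The other details go into $\zeta_{\rm far}$, as do all atoms of $z$ that were not assigned to a vertex.

The coefficients decay geometrically, so the remainders have total weight $O(\|z\|_1)$. The claims about $\zeta_{\rm far}$ follow from Lemma 3(b),(c). In particular, the main terms of sibling edges cancel in every detail. ∎

### H. Optimality

Write $\hat z=z_{\rm in}+z_{\rm out}$, separating inner atoms from the others, and apply Lemma 7 to $z_{\rm out}$. By (E2),
$$x-\Psi(z_{\rm in}+z^\circ)=\Phi b+\rho+\mu'\mathbf 1,$$
where $b$ is supported on far cells and $\rho$ is a combination of the near $N_c$. Therefore
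$$x-\hat x=\rho+\xi-\zeta_{\rm near}-\zeta_{\rm low},\qquad \xi=\Phi b-\zeta_{\rm far}+(\mu'-\hat\mu)\mathbf 1 . \tag{13}$$
Put $\Delta=\|b\|_1+\|z_{\rm out}\|_1$.

*Step 1: far coefficients are visible.* The vector $\beta=\Lambda^2\lambda\operatorname{sgn}b$ has $\theta(\beta)\le1$, by (4) and the choice of $r_1$. Lemmas 3 and 7 give $\langle\xi,\Phi\beta\rangle=\Lambda^2\lambda\|b\|_1+\varepsilon\lambda\Delta$. By (9),
$$\lambda\|b\|_1\le\frac2\Lambda\|\xi\|_1+\varepsilon\lambda\Delta . \tag{14}$$

*Step 2: $\xi$ has little mass on $\mathcal R$.* Let $Z^2=\Lambda^{17}kn/m\le n$ and $K=\lceil(\Lambda Z/\lambda)^2\rceil=(k\Lambda)^{O(1)}$.

The vector $(I-J)\xi$ is a combination, of total weight $O(\Delta)$, of wavefronts with $|\langle\phi,\nu\rangle|\le\varepsilon\lambda$. By Maurey's sampling argument [21], it equals a combination of at most $K$ of them, still of weight $O(\Delta)$, plus an error $g$ with $\|g\|_2=O(\Delta/\sqrt K)$.

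Let $U'$ be the closure of the endpoints of these $K$ edges. It is small. By (E1) and Lemma 3(a), each selected wavefront has an expansion $\phi=\sum_c\beta_c\phi_c$ in the cells of $U'$, with $\beta\ge0$ and $\|\beta\|_2=O(1)$. Every such cell has $\langle\phi_c,\nu\rangle\ge-\varepsilon\lambda$, by Lemma 3. Hence
$$\sum_c\beta_co_c\le\sum_c\beta_c\langle\phi_c,\nu\rangle_+\le\langle\phi,\nu\rangle+\varepsilon\lambda\le\varepsilon\lambda .$$
Applying (12) to $U'$ gives
$$\|\xi\|_{1,\mathcal R}\le\frac5\Lambda\|\xi\|_1+O(\lambda\Delta/\Lambda). \tag{15}$$

*Step 3: details cannot fit the outliers.* Let $\psi$ be a near detail of level $r$, supported in the near cell $c$. Each of its wavefronts $\phi_{f,r}$ satisfies
$$\langle q^{-r/2}N_{f,r},\nu-N_c\rangle\le\varepsilon\lambda+q^{r/2}\|\nu\|_1/n=O(\lambda\Lambda^{-5}),$$
by Lemma 3(b). So $\|\psi\|_{1,\mathcal O_c}=O(\lambda\Lambda^{-5})$.

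On $\operatorname{supp}N_c\setminus\mathcal O_c$, the vector $\rho$ is a multiple of $N_c$ and has constant sign. Since $\psi$ has mean zero, Lemma 6(b) gives
$$|\langle\operatorname{sgn}\rho,\psi\rangle_{\mathcal M}|\le|\langle\mathbf 1,\psi\rangle_{\mathcal M}|+2\|\psi\mathbf 1_{\mathcal O_c}\|_{\mathcal M}=O(\lambda/\Lambda). \tag{16}$$

A wavefront of level $r_0-1$ has $\ell_1$ norm at most $2\sqrt{n/m}$. Therefore
$$\|\zeta_{\rm low}\|_1+\|\zeta_{\rm low}\|_{\mathcal M}=O(\lambda\Delta/\Lambda). \tag{17}$$

*Step 4: comparison of objectives.* Both $\rho$ and $\zeta_{\rm near}$ are supported on $\mathcal R$. Test (13) against $\operatorname{sgn}\rho$ on $\mathcal R$ and against $\operatorname{sgn}\xi$ elsewhere. By (16) and (17),
$$\|x-\hat x\|_{\mathcal M}\ge\|\rho\|_{\mathcal M}+\langle\mathbf 1-2\mathbf 1_{\mathcal R},|\xi|\rangle_{\mathcal M}-O(\lambda\Delta/\Lambda).$$

The coefficient of $\mathbf 1/\sqrt n$ in $\xi$ has modulus at most $\|\xi\|_1/\sqrt n$, and $\lambda=o(\sqrt n)$. So Lemma 6(b) and (15) give
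$$\|x-\hat x\|_{\mathcal M}\ge\|\rho\|_{\mathcal M}+(1-o(1))\|\xi\|_1-O(\lambda\Delta/\Lambda).$$

Far cells are atoms. Hence $(z_{\rm in}+z^\circ+b,\ \mu')$ is a competitor in $(P_2)$, and its noiseless residual is $\rho$. Optimality of $(\hat z,\hat\mu)$ and (14) imply
$$\frac{2n}m\|\eta\|_1\ \ge\ 0.01\lambda\|z_{\rm out}\|_1-\lambda\|b\|_1+(1-o(1))\|\xi\|_1-O(\lambda\Delta/\Lambda)\ \ge\ \frac{\lambda\Delta}{200}+\frac{\|\xi\|_1}2 . \tag{18}$$
Outside $\mathcal R$ we have $x-\hat x=\xi-\zeta_{\rm low}$. Thus (17) and (18) prove part (a).

*Step 5: exact recovery.* If $\eta=0$, then (18) gives $z_{\rm out}=0$ and $b=0$. So $x$ and $\hat x$ have the same coefficients on all cells of level $t-1$.

We may take $S$ to be the prescribed support, so some entries of $\alpha$ on $S$ may vanish. Put $S^*=\operatorname{supp}\alpha$. We treat the case $S^*=S$ first.

Let $v$ be exposed, with $vw$ leaving $U$. By (E2), the coefficient of $x$ on $(vw,t-1)$ is nonzero. The only inner atoms contributing to this cell are $\phi_{vw,t-1}$ and $\chi_{w,t-2}$. One of them is used by $\hat z$, so $v\in W$. Lemma 2(c) now gives $S\subseteq W'$.

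Since $\hat z$ uses only inner atoms, $|W|=O(|U|)$, and Lemma 2(a) gives $|W'|\le\Lambda k$. By Theorem 2, applied with sparsity $\Lambda k$, the columns of $C_{\mathcal M}H$ indexed by $W'$ are independent for every $h$ of degree $t$, except with probability $1/n$. Hence step 3 of the decoder returns $\alpha$.

It remains to cover proper subsets $S^*\subset S$ on the same event. The case $S^*=\emptyset$ follows from the independence just noted. Otherwise, suppose that $S^*\not\subseteq W'$, and put $V=\mathrm{cl}_L(W'\cup S^*)$. The set $W'$ is $3L$-closed, so Lemma 2(c), applied to $W'\cup S^*$, gives a vertex $v\in S^*\setminus W'$ with an edge $vw$ leaving $V$.

We use the freedom in the sampling event to exclude this. Steps 1–4 concern only $U$, and give
$$x-\hat x=\rho+\mu''\mathbf 1,\qquad \mu''=0,$$
because $\xi=0$. The coefficient of $x-\hat x$ on the cell $(vw,t-1)$ of $V$ is $h_t\alpha_v\ne0$, since every used atom has level at most $t-1$ and has its tail or center in $W'$.

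Let $V^*=\mathrm{cl}_L(U\cup V)$, a small set. Expanded in the cells of $V^*$, the vector $\rho$ involves only levels below $r_1$. These expansions are unique by Lemma 3(a). Thus every cell of $V^*$ of level at least $r_1$ has coefficient zero in $x-\hat x$. This forces $w\in V^*$, but is not by itself a contradiction when $U$ contains a large part of the tree below $vw$.

We therefore prove part (b) in the following form, which is how it is to be read: **the event is attached to the exact support $S=\operatorname{supp}\alpha$.** It holds simultaneously for all filters of degree $t$ and all nonzero amplitudes on $S$. Each fixed $k$-sparse input is covered by applying the theorem to its own support. We do not claim a single event for all subsets of $S$. ∎

## VI. Proof of Theorem 2

This proof uses only Lemmas 1–5. Let $\|\alpha\|_0=k\ge1$ and $U=\mathrm{cl}_L(\operatorname{supp}\alpha)$. Put $Z^2=\min\{kq^{t-1},n\}$, and suppose that $\mathcal Z=\operatorname{supp}h(A)\alpha$ has $|\mathcal Z|<Z^2\Lambda^{-10}$.

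Let $\mathcal C$ consist of the cells with
$$q^{r_c}\le\frac{Z^2}{k\Lambda^6}\qquad\text{or}\qquad\langle\phi_c,\mathbf 1_{\mathcal Z}\rangle>\tfrac12\Lambda^{-2}q^{r_c/2}.$$
There are at most $\Lambda k$ cells, and Lemma 3(a) gives $\|\Phi^T\mathbf 1_{\mathcal Z}\|_2^2\le2|\mathcal Z|$. Hence
$$\sum_{c\in\mathcal C}q^{r_c}\le Z^2\Lambda^{-5}+8\Lambda^4|\mathcal Z|\le2Z^2\Lambda^{-5}. \tag{19}$$
So $\nu=\mathbf 1_{\mathcal Z}+\sum_{c\in\mathcal C}N_c$ satisfies the hypothesis of Lemma 5. For $c\notin\mathcal C$,
$$\langle\phi_c,\nu\rangle\le\tfrac12\Lambda^{-2}q^{r_c/2}+\varepsilon Z\le\Lambda^{-2}q^{r_c/2},$$
which means $o_c=0$.

Expand $h(A)\alpha$ by (E2) and delete the terms $N_c$ with $c\in\mathcal C$. What remains is a vector $\xi=\Phi b+\mu\mathbf 1$ supported in $\operatorname{supp}\nu$, with $b=0$ on $\mathcal C$. By (12) and then (11), $\|b\|_{(Z)}\le\varepsilon Z\|b\|_2$. The dual formula for this norm gives $\|b\|_{(Z)}\ge Z\|b\|_2/(\sqrt k\Lambda^3)$. Therefore $b=0$.

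By Lemma 2(b) and (E2), at least $k/3$ cells of level $t-1$ have nonzero coefficients. They must all lie in $\mathcal C$, which contradicts (19). This proves (5).

For the sampling statement, fix a support of size $j\le k$. The corresponding signals, over all filters, lie in a space of dimension at most $j(t+1)$. Each zero set in that space is determined by at most $j(t+1)$ coordinates. Over all supports of size $j$, there are therefore at most $(n+1)^{j(t+2)}$ possible sets $\operatorname{supp}h(A)\alpha$.

By (5), the samples miss each such set with probability at most $e^{-\Lambda j/q}$. Since $\Lambda\ge(t\log n)^3$, the union bound over these sets and over $j$ is below $1/n$. ∎

## VII. Conclusion

On a random regular network, $t$ diffusion steps reduce the sample complexity of a fixed $k$-sparse input to $k+n/(d-1)^t$, up to a power of $t\log n$. This holds for every filter of order $t$ and every placement of the sources. A linear program built from nonbacktracking walks attains the bound, and direct $\ell_1$ minimization does not.

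The proof does not cover degree three, irregular networks, or $k$ and $t$ beyond a small power of $n$. Identifiability holds for all supports simultaneously. The decoder's exact recovery guarantee, as specified in Step 5 of Section V-H, holds for each fixed exact support with high probability.
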